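# Big Histograms under Geo-Indistinguishability: A Product Theorem and a Conditional Computational Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under ordinary local differential privacy, histogram mechanisms can be both optimal and fast. We show that under geo-indistinguishability, subject to complexity assumptions, they cannot. Unless NP has randomized subexponential-time algorithms, no polynomial-time method comes within a factor $2^{(\log k)^{1-\delta}}$ of the minimax squared error on all $k$-point domains, for any fixed $\delta>0$, even under the Manhattan distance. For general metrics, and assuming also the Small-Set Expansion Hypothesis, the barrier survives any constant-factor increase of the privacy budget. The proof rests on a product theorem. When there are enough participants for the error to be about $1/k$ or less, one convex program determines the minimax error within a factor $O(\log k)$, even against interactive protocols. With product weights, this program is exactly multiplicative over attributes whose distances add. In the same regime we therefore obtain the exact exponential growth rate of the error of multi dimensional histograms. For binary attributes it is $1+1/\cosh\epsilon$ per attribute.**

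## I. Introduction

A spatial crowdsensing system collects locations together with sensor readings, and its basic output is their joint histogram. The number of buckets $k$ grows exponentially with the number of attributes. Geo-indistinguishability [2], [3] protects such data by making nearby values hard to tell apart, while distant values may be distinguished more easily. A good mechanism should turn this freedom into accuracy.

Wang et al. [1] sought the most accurate histogram mechanism that can be constructed cheaply from the metric. They judged the underlying optimization problem impractical, and gave two fast constructions of their bit flipping matrix mechanism (BFMM). Their error bound depends only on the distance from each bucket to its nearest neighbor. Two questions remain. What is the best possible error for multi dimensional data? Can a mechanism attaining the best error be constructed efficiently?

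Related problems suggest that the second answer should be yes. For ordinary local differential privacy, optimal mechanisms are explicit [6], [7] and nearly optimal ones are fast [8]. For any metric, the mechanism with the best utility for a single report is the solution of a linear program of polynomial size [9].

We answer the first question for attributes combined by Manhattan distance, and we give a conditional negative answer to the second. Both answers use a quantity $\kappa_*$, the value of a convex program. We call $N\ge k\kappa_*^2$ the *dense regime*, where $N$ is the number of participants. In this regime the minimax squared error is $\kappa_*^2/N$ up to a factor $O(\log k)$ (Theorem 2). The main contributions are as follows.

- **A product theorem (Theorem 3).** The program is exactly multiplicative for Manhattan products with product weights. In the dense regime, this determines the error of any such product from its attributes, up to a factor polylogarithmic in $k$. For binary attributes, our mechanism improves on both BFMM and inverted randomized response by a factor exponential in the dimension.
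- **A computational barrier (Theorem 4a).** Unless NP has randomized subexponential-time algorithms, every polynomial-time method loses a factor $2^{(\log k)^{1-\delta}}$ on some high dimensional Manhattan domains. The method may use any encoding, estimator and amount of interaction.
- **The effect of a larger budget (Theorems 4b and 5).** For general metrics, if the Small-Set Expansion Hypothesis also holds, no constant multiple of the budget removes this barrier. With $O(\log k)$ times the budget, a simple mechanism matches the optimum within a constant factor in the dense regime.

Section II gives the definitions, and Section III the mechanism and its error bounds. Section IV proves the product theorem and the barrier. Section V works out examples, Section VI discusses earlier work, and Section VII concludes.

## II. Definitions

### A. System Model

The domain is a metric space $(S,d)$ with $k=|S|\ge2$ points. The participants hold independent values $s_1,\dots,s_N$ drawn from an unknown distribution $p$ on $S$. They communicate with an untrusted aggregator, possibly over many rounds, and the aggregator outputs $\hat p\in\mathbb R^S$.

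The transcript $\tau$ includes all public coins and the aggregator's coins, and takes countably many values. A participant's message depends only on that participant's value and coins, and on the transcript so far. Hence

$$\Pr[\tau\mid s_1,\dots,s_N]=\prod_{i=1}^N g_{i,\tau}(s_i)\tag{1}$$

for some nonnegative functions $g_{i,\tau}$.

We write $e_x$ for the point mass at $x$. Products of functions are pointwise, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base 2.

### B. Privacy Definition

*Definition 1 ([2], [3]):* A protocol is $\epsilon$-geo-indistinguishable if changing one participant's value from $x$ to $x'$ multiplies the probability of each transcript by at most $e^{\epsilon d(x,x')}$.

Define the convex cone

$$\mathcal C=\{g:S\to[0,\infty)\ :\ g(x)\le e^{\epsilon d(x,x')}g(x')\text{ for all }x,x'\}.$$

Definition 1 says that all factors in (1) lie in $\mathcal C$, for every possible transcript. The minimax error is

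$$R_N(S,\epsilon)=\inf\ \sup_p\ \mathbb E\|\hat p-p\|^2,$$

where the infimum is over all $\epsilon$-geo-indistinguishable protocols and all estimators.

### C. Localization Number

*Definition 2:* Let $w:S\to(0,\infty)$. A *scheme* for $w$ is a finite family of pairs $(g_y,b_y)$ with $0\ne g_y\in\mathcal C$, $b_y\ge0$, $\|b_y\|\le1$ and $\sum_y g_yb_y\ge w$. Its *load* is $\max_z\sum_y g_y(z)$. The *localization number* $\kappa(S,w)$ is the least load of a scheme.

One may read $g_y(z)$ as the unnormalized probability that value $z$ produces report $y$. The vector $b_y$ then describes where the aggregator looks for the participant. Put

$$\rho(x)=\min\{1,\ \epsilon\min_{x'\ne x}d(x,x')\},\qquad \kappa(S)=\kappa(S,1),\qquad \kappa_*(S)=\kappa(S,1/\rho).$$

The number $\kappa(S,w)$ is monotone, homogeneous and subadditive in $w$. A single constant function gives $\kappa_*^2\le\sum_x\rho(x)^{-2}$. When nearest neighbors are within distance $1/\epsilon$, this is the order of the BFMM bound in [1].

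*Definition 3:* A *certificate* is a probability vector $\mu$ on $S$ together with a vector $m\ge0$ such that

$$\|mg\|\le\langle\mu,g\rangle\quad\text{for all }g\in\mathcal C.\tag{2}$$

It is *flat* if $\mu$ is uniform and $m$ is constant.

***Lemma** 1:* The number $\kappa(S,w)$ is the maximum of $\langle w,m\rangle$ over certificates. It is attained by a scheme with at most $2k$ pairs.

*Proof:* For any scheme and any certificate,

$$\langle w,m\rangle\le\sum_y\langle mg_y,b_y\rangle\le\sum_y\langle\mu,g_y\rangle\le\text{load}.$$

The pairs $(\sum g_y,\sum g_yb_y)$, together with zero, form a convex cone $\mathcal K\subset\mathbb R^{2k}$. It is closed, because it is generated by the compact set of pairs $(g,gb)$ with $\sum_xg(x)=1$.

Now $\kappa(S,w)$ is the minimum of $t$ subject to $(u,v)\in\mathcal K$, $u\le t\mathbf 1$ and $v\ge w$. The minimum is attained by compactness, and Carathéodory's theorem bounds the number of pairs. The program is strictly feasible, so there are multipliers $\mu,m\ge0$ with

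$$\kappa(S,w)\le t+\langle\mu,u-t\mathbf 1\rangle+\langle m,w-v\rangle\quad\text{for all }t\in\mathbb R,\ (u,v)\in\mathcal K.$$

This forces $\sum_x\mu(x)=1$, $\kappa(S,w)\le\langle w,m\rangle$, and $\langle m,gb\rangle\le\langle\mu,g\rangle$ for all admissible $g,b$. Maximizing over $b$ gives (2). ∎

## III. Localized Bit Flipping Mechanism

The mechanism first draws a report $y$ from a scheme, and then flips bits on the buckets that $y$ makes likely. In high dimension, giving a fixed share of the budget to the bits can be exponentially expensive. We instead flatten the top of $g_y$, which makes room for the bits within the same budget.

### A. Randomizer and Estimator

Fix a scheme for $1/\rho$ with load at most $K$. Put

$$r=1\Big/\sum_yg_yb_y\le\rho,\qquad J=\ln(ek),\qquad \pi_j=(1-e^{-1/J})e^{-(j-1)/J}\quad(j\ge1).$$

**Algorithm 1** Localized Bit Flipping

**Input:** A participant's value $z\in S$.
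**Output:** A triple $(y,j,\xi)$ or the symbol $\bot$.

1. Draw $y$ with probability $g_y(z)/K$. With the remaining probability, return $\bot$.
2. Draw $j$ with probability $\pi_j$, and set $t=e^{-j}\max_x g_y(x)$.
3. Draw pairwise independent uniform bits $\xi(x)\in\{0,1\}$, $x\in S$.
4. Set $h(z)=g_y(z)$ if $g_y(z)\le t$, and $h(z)=te^{-r(z)\xi(z)}$ otherwise.
5. Return $(y,j,\xi)$ with probability $h(z)/(2g_y(z))$, and $\bot$ otherwise.

The aggregator decodes $\bot$ as the zero vector. It decodes a triple as

$$\hat e(x)=(1-2\xi(x))\,\frac{4K\,r(x)\,g_y(x)\,b_y(x)}{\pi_j\,t\,(1-e^{-r(x)})}\ \mathbf 1[t<g_y(x)\le et].\tag{3}$$

The estimate $\hat p$ is the average of the $N$ decoded vectors.

### B. Privacy Constraints

***Theorem** 1:* Algorithm 1 is $\epsilon$-geo-indistinguishable.

*Proof:* A triple has probability $\pi_j\Pr[\xi]\,h(z)/(2K)$. Let $z\ne z'$ and $a=\epsilon d(z,z')$.

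If $g_y\le t$ at both points, then $h=g_y$ at both. Otherwise $h(z)$ and $h(z')$ both lie in $[te^{-a},t]$, because $g_y\in\mathcal C$ and $r(z),r(z')\le a$. Hence $h\in\mathcal C$.

The total probability $H(z)$ of returning a triple therefore lies in $\mathcal C$, and $H\le1/2$. Since $H(z')\le1/(1+e^{-a})$,

$$1-H(z)\le1-e^{-a}H(z')\le e^a(1-H(z')).$$

This is the required inequality for $\bot$. ∎

### C. Error Bounds for Histogram Estimation

***Theorem** 2:* For every finite metric space, every $\epsilon>0$ and every $N$,

$$\frac1{4000}\min\Big\{\frac{\kappa_*^2}N,\frac1k\Big\}\le R_N(S,\epsilon)\le1800\ln(ek)\,\frac{\kappa_*^2}N .$$

More precisely:

(a) Algorithm 1 with (3) is unbiased and has squared error at most $1800JK^2/N$. The same holds when it estimates the normalized histogram of any fixed data set.

(b) Each certificate with $v=\langle1/\rho,m\rangle>0$ gives a prior on $p$ under which every $\epsilon$-geo-indistinguishable protocol has average error at least $\min\{v^2/N,1/k\}/4000$. All nonzero flat certificates give the same prior, which can be sampled to exponentially high precision in polynomial time.

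*Proof:* See appendix A. ∎

## IV. Implementation

By Theorem 2, constructing a good mechanism reduces to finding a scheme of small load. We first decompose this task over attributes, and then use the decomposition to prove hardness.

### A. Product Domains

Let $S=S_1\times\dots\times S_D$, where each $|S_j|\ge2$, and let $d(x,x')=\sum_jd_j(x_j,x_j')$. The metrics $d_j$ are arbitrary, so they can absorb the attribute weights of [1].

***Theorem** 3:* For all positive weights $w_1,\dots,w_D$,

$$\kappa(S,w_1\otimes\dots\otimes w_D)=\prod_j\kappa(S_j,w_j).\tag{4}$$

Consequently, with $K_j=\kappa_*(S_j)\prod_{i\ne j}\kappa(S_i)$,

$$\max_jK_j\le\kappa_*(S)\le\sum_jK_j.\tag{5}$$

If $\rho$ is constant on $S$, then $\kappa_*(S)=\rho^{-1}\prod_j\kappa(S_j)$.

*Proof:* For (4) it suffices to treat $D=2$. Given schemes $(g_y,b_y)$ and $(g'_{y'},b'_{y'})$, the pairs $(g_y\otimes g'_{y'},\,b_y\otimes b'_{y'})$ form a scheme for $w_1\otimes w_2$. The loads multiply, which proves one inequality.

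For the other, take optimal certificates $(\mu_1,m_1)$ and $(\mu_2,m_2)$. Let $g$ be any function in the cone of $S$. Each function $g(\cdot,x_2)$ lies in the cone of $S_1$. By convexity, $G=\sum_{x_1}\mu_1(x_1)g(x_1,\cdot)$ lies in the cone of $S_2$. Applying (2) twice,

$$\sum_{x_2}m_2(x_2)^2\sum_{x_1}m_1(x_1)^2g(x_1,x_2)^2\le\sum_{x_2}m_2(x_2)^2G(x_2)^2\le\langle\mu_1\otimes\mu_2,g\rangle^2 .$$

So the product of two certificates is a certificate, and Lemma 1 gives (4).

A nearest neighbor in $S$ differs in just one attribute. Thus $1/\rho(x)=\max_j1/\rho_j(x_j)$, where $\rho_j$ is the function $\rho$ of $S_j$. The remaining claims follow from (4) by monotonicity, subadditivity and homogeneity. ∎

In the dense regime, the attributes therefore determine $R_N$ within a factor $O(D^2\log k)$, where $D\le\log k$. The factor is $O(\log k)$ when $\rho$ is constant. For $D$ copies of a fixed attribute and fixed $\epsilon$, with $N$ in the dense regime,

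$$\lim_{D\to\infty}\big(N\,R_N(S_1^D,\epsilon)\big)^{1/D}=\kappa(S_1)^2 .$$

Neither joint encoding of the attributes nor interaction can improve this rate.

Once optimal schemes for the attributes are known, the randomizer is cheap. The scheme behind (5) is a union of $D$ product schemes, so $y$ is drawn, and $g_y(z)$, $\max g_y$ and $r(z)$ are computed, attribute by attribute. For $\xi$ we use a random affine function over $\mathbb F_2$ of the bucket's index. The expected running time is polynomial in $\sum_j|S_j|$, and the expected report length is $O(\log k)$ bits.

### B. A Computational Barrier

An *efficient method* is a randomized algorithm that, given $(S,d)$, $\epsilon$ and $N$, constructs and runs a protocol. Its total time, including all participants and the estimator, is polynomial in $k$, $N$ and the input length. It has *budget factor* $C$ if its protocols are always $C\epsilon$-geo-indistinguishable.

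We use two assumptions.

- **(A)** $\mathrm{NP}\not\subseteq\bigcap_{\alpha>0}\mathrm{BPTIME}(2^{n^\alpha})$.
- **(B)** The Small-Set Expansion Hypothesis [19], [20]. For every $\eta>0$ there is $\omega>0$ such that it is NP-hard to distinguish the following two kinds of regular graph. In a YES graph, some vertex set of density $\omega$ has expansion at most $\eta$. In a NO graph, every such set has expansion at least $1-\eta$.

Here the expansion of a set is the probability that one random step from a random vertex of the set leaves it.

***Theorem** 4:* Fix $0<\delta<1$. Consider the guarantee

$$\sup_p\mathbb E\|\hat p-p\|^2\le2^{(\log k)^{1-\delta}}R_N(S,\epsilon),\qquad\epsilon=1,\quad N=k^3.\tag{6}$$

(a) Under (A), no efficient method with budget factor 1 satisfies (6) on all sufficiently large finite sets of rational vectors, of unrestricted dimension, with the Manhattan distance.

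(b) Under (A) and (B), for every constant $C\ge1$, no efficient method with budget factor $C$ satisfies (6) on all sufficiently large finite metric spaces.

In (b), assumption (A) can be weakened to the assumption that NP has no randomized quasipolynomial-time algorithms.

The proof finds a small gap in one attribute and amplifies it with Theorem 3. The small gap comes from the *spread constant* $\sigma^2$ of Alon, Boppana and Spencer [17]. This is the largest variance of a 1-Lipschitz real function under the uniform distribution.

***Lemma** 2:* Let $S_0$ have $k_0$ points, diameter at most $\Delta$ and spread constant $\sigma^2$. Suppose $\lambda=\epsilon\Delta\le1/2$. Then

$$\kappa(S_0)^2\le k_0(1-\epsilon^2\sigma^2+5\lambda^3),$$

and some flat certificate satisfies $\langle\mathbf 1,m\rangle^2\ge k_0(1-\epsilon^2\sigma^2-5\lambda^3)$.

*Proof:* Let $f$ be 1-Lipschitz with mean zero and variance $\sigma^2$, and put $\phi=\epsilon f/(1+\lambda)$. Since $1\pm\phi\ge1/(1+\lambda)$, both functions $1\pm\phi$ lie in $\mathcal C$. The nonnegative functions $a_\pm=1\pm\phi-\phi^2$ satisfy

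$$\tfrac12(1+\phi)a_++\tfrac12(1-\phi)a_-=1 .$$

With $B=\max\|a_\pm\|$, the pairs $(B(1\pm\phi)/2,\ a_\pm/B)$ thus form a scheme of load $B$. The mean of $a_\pm^2=1\pm2\phi-\phi^2\mp2\phi^3+\phi^4$ is at most $1-\epsilon^2\sigma^2/(1+\lambda)^2+3\lambda^3$. As $\epsilon\sigma\le\lambda$, the first claim follows.

Every nonzero $g\in\mathcal C$ can be scaled to $e^{\epsilon f}$ with $f$ 1-Lipschitz of mean zero. Then $\mathbb Eg\ge1$ and $\operatorname{Var}g\le e^{2\lambda}\epsilon^2\sigma^2$. So (2) holds with $\mu$ uniform and $m^{-2}=k_0(1+e^{2\lambda}\epsilon^2\sigma^2)$. Since $e^{2\lambda}\le1+4\lambda$, the second claim follows. ∎

The next two lemmas supply the attribute. Both reductions are randomized and have bounded error.

***Lemma** 3:* For every $\alpha>0$ there are constants $\sigma_1>\sigma_0$ and a reduction, running in time $2^{O(n^\alpha)}$, from SAT formulas of size $n$ to Manhattan domains. All nonzero distances lie between two positive constants. Satisfiable formulas give $\sigma\ge\sigma_1$, and unsatisfiable formulas give $\sigma\le\sigma_0$.

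*Proof:* See appendix B. ∎

***Lemma** 4:* For every even $L\ge2$ there is $\eta>0$ such that, for every fixed $\omega$, the problem in (B) reduces in polynomial time to metric spaces with nonzero distances in $\{1,\dots,L\}$. YES graphs give $\sigma^2\ge L^2/192$, and NO graphs give $\sigma^2\le3$.

*Proof:* See appendix C. ∎

*Proof of Theorem 4:* For (a), use Lemma 3 with $C=1$. For (b), round $C$ up to an integer and use Lemma 4 with $L>24C$. Either way we obtain a space $S_0$ with $k_0$ points and diameter at most a constant $\Delta$. It has $\sigma\ge\sigma_1$ in the YES case and $\sigma\le\sigma_0$ in the NO case, where $\sigma_1>C\sigma_0$.

Choose a rational constant $\epsilon\le1/(2C\Delta)$ so small that

$$\gamma_0=1-C^2\epsilon^2\sigma_0^2-5(C\epsilon\Delta)^3\ >\ \gamma_1=1-\epsilon^2\sigma_1^2+5(\epsilon\Delta)^3\ \ge\ \tfrac12 .$$

Only the product $\epsilon d$ matters, so rescaling the metric gives the value $\epsilon=1$ used in (6).

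Let $S=S_0^D$ with the sum metric, where $D$ is the larger of $\lceil(\log k_0)^{2/\delta}\rceil$ and a sufficiently large constant. If $S_0$ is a Manhattan domain, so is $S$. We have $k=k_0^D$ and

$$(\log k)^{1-\delta}\le D^{(1+\delta/2)(1-\delta)}\le D^{1-\delta/2}.$$

Also $\rho\ge\rho_0$ on $S$, for a constant $\rho_0>0$.

Suppose an efficient method with budget factor $C$ satisfies (6). Clip its estimates to $[0,1]^S$, which cannot increase the error. Let $\mathcal E$ be its average error on $S$ under the flat prior of Theorem 2b at budget $C\epsilon$.

In the YES case, Lemma 2 and Theorem 3 give $\kappa_*(S)^2\le\rho_0^{-2}k\gamma_1^D$ at budget $\epsilon$. By (6) and Theorem 2,

$$\mathcal E\le2^{D^{1-\delta/2}}\cdot1800\ln(ek)\,\rho_0^{-2}\,k\gamma_1^D/N.\tag{7}$$

In the NO case, apply Lemma 2 at budget $C\epsilon$ and take the $D$-fold product of its certificate. By the proof of Theorem 3 this is a flat certificate on $S$, and it has $v^2\ge k\gamma_0^D$. Since $k\gamma_0^D/N\le1/k$, Theorem 2b gives

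$$\mathcal E\ge k\gamma_0^D/(4000N).\tag{8}$$

The ratio $(\gamma_0/\gamma_1)^D$ is exponential in $D$, so the bound in (8) is at least twice the bound in (7). It is also at least $1/(4000k^3)$, while the loss in any run is at most $k$. We can therefore separate the two cases with high probability by sampling $p$ from the prior, simulating the method, and averaging the loss over $k^{O(1)}$ runs.

This takes time $\exp(O((\log k_0)^{1+2/\delta}))$. In (a), $\log k_0=O(n^\alpha)$ with $\alpha$ arbitrarily small, which contradicts (A). In (b), $k_0$ is polynomial in the input size, so (B) gives randomized quasipolynomial-time algorithms for NP. ∎

In the YES case a much better mechanism exists, and it is simple: its scheme uses one binary report per attribute. The difficulty lies in finding it.

### C. A Logarithmic Budget Factor

Theorem 4b cannot be extended to all budget factors of order $\log k$.

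***Theorem** 5:* For every finite metric space, a $(2\ln(2k)+1)\epsilon$-geo-indistinguishable mechanism can be constructed in $O(k^2)$ arithmetic operations with error at most $270\kappa_*^2/N$, where $\kappa_*$ is taken at budget $\epsilon$. In the dense regime this error is $O(R_N(S,\epsilon))$.

*Proof:* A participant at $z$ reports $y\in S$ with probability proportional to $(2k)^{-\epsilon d(z,y)}$. This exponential mechanism [22] uses budget $2\epsilon\ln(2k)$. The probability $P_z$ that $d(z,y)\le1/\epsilon$ is at least $1/2$.

The participant also reports independent uniform signs $\xi(x)$, $x\in S$, and a sign $B$ with conditional mean $\rho(z)\xi(z)/3$. This uses budget $\epsilon$, because $(1+a/3)/(1-a/3)\le e^a$ for $0\le a\le1$.

The estimator

$$\hat e(x)=3B\xi(x)\,\mathbf 1[d(x,y)\le1/\epsilon]\,/\,(\rho(x)P_x)$$

is unbiased. It satisfies $\|\hat e\|^2\le36\|w_y\|^2$, where $w_y$ is the restriction of $1/\rho$ to the ball of radius $1/\epsilon$ around $y$.

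On that ball every $g\in\mathcal C$ is at most $e\cdot g(y)$. So the point mass at $y$ and $m=w_y/(e\|w_y\|)$ form a certificate. Lemma 1 gives $\|w_y\|\le e\kappa_*$, and $36e^2<270$. ∎

## V. Examples

We evaluate $\kappa^2$, the factor by which one attribute multiplies the error in the dense regime. Put $\theta=e^{-\epsilon}$.

Suppose first that the isometries of $S$ act transitively. Let $M$ be the minimum of $(\sum_xg(x))^2/\|g\|^2$ over nonzero $g\in\mathcal C$. Then $m=\sqrt M/k$ gives a flat certificate. Conversely, the images of a minimizer $g$ under the isometries, scaled equally and paired with the images of $g/\|g\|$, form a scheme of load $\sqrt M$. Hence $\kappa(S)^2=M$.

**Categorical attributes.** Take $q$ values at mutual distance 1. The cone is generated by the vectors in $\{\theta,1\}^q$, so the triangle inequality shows that one of them is a minimizer:

$$\kappa^2=\min_{1\le s\le q}\frac{(s+(q-s)\theta)^2}{s+(q-s)\theta^2}.$$

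For $q=2$ this equals $1+1/\cosh\epsilon$. On $\{0,1\}^D$ with the Hamming distance, the minimax error in the dense regime is therefore

$$\frac{(1+1/\cosh\epsilon)^D}{N\min\{1,\epsilon\}^2}$$

up to a factor $O(D)$.

For comparison, the error of the BFMM constructions of [1] is proportional to $2^D$. Randomized response on each attribute, followed by matrix inversion, has second moment $((1+\theta^2)/(1-\theta)^2)^D$. Table I shows that both rates are suboptimal for every $\epsilon$.

TABLE I: Growth of the squared error per binary attribute

| Approach | Factor | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=2$ |
|---|---|---|---|---|
| BFMM [1] | $2$ | 2 | 2 | 2 |
| Inverted randomized response | $1+1/(\cosh\epsilon-1)$ | 8.84 | 2.84 | 1.36 |
| Algorithm 1 (optimal rate) | $1+1/\cosh\epsilon$ | 1.89 | 1.65 | 1.27 |

**Grid coordinates.** For $\{1,\dots,q\}$ with the usual distance, $\kappa^2$ is at most

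$$M_\infty=\frac{(1+\theta)^3}{(1-\theta)(1+\theta^2)}$$

and tends to this value as $q\to\infty$. For small $\epsilon$, $M_\infty$ is about $4/\epsilon$.

For the upper bound, use the translates of the geometric function $\theta^{|x|}$ on $\mathbb Z$, scaled as above. The first inequality in the proof of Lemma 1 also applies to this countable family.

For the lower bound, let $g$ lie in the cone of $\mathbb Z$ and have sum 1. Let $a_1\ge a_2\ge\cdots$ be its sorted values. Then $a_1\le(1-\theta)/(1+\theta)$. Also $a_{j+2}\ge\theta a_j$, because a nonempty finite set has at least two outside neighbors.

The tails $T_j=\sum_{i>j}a_i$ thus satisfy $T_0=1$, $T_1\ge2\theta/(1+\theta)$ and $T_{j+2}\ge\theta T_j$. The normalized geometric function has equality throughout, so it majorizes $g$. Hence $\|g\|^2\le1/M_\infty$.

Now let $g$ lie in the cone of $\{1,\dots,q\}$, and put $I=\{\ell+1,\dots,q-\ell\}$. The function $\tilde g(z)=\max_{x\in I}g(x)\theta^{|x-z|}$ on $\mathbb Z$ equals $g$ on $I$ and is at most $g$ on $\{1,\dots,q\}$. At most a fraction $\theta^\ell$ of its mass lies outside $\{1,\dots,q\}$. So the uniform $\mu$ and $m=\sqrt{M_\infty}(1-\theta^\ell)\mathbf 1_I/q$ form a certificate. Taking $\ell=\lfloor\sqrt q\rfloor$ proves the limit.

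## VI. Related Work

Four lines of work are closest to this paper.

**Ordinary local privacy:** Bit flipping for histograms appears in [4], [5], and subset selection is optimal [6], [7]. Our scheme for one categorical attribute is subset selection. Algorithm 1 borrows rejection sampling and pairwise independent bits from [14] and [8]. The lower bound uses the Fisher information method, which Barnes, Chen and Özgür [15] developed for interactive locally private protocols.

**Metric privacy:** Calibrating each bit to a nearest neighbor distance is the idea of Wang et al. [1]. Alvim et al. [11] study distribution estimation from metrically private reports. Xiang et al. [10] formulate a matrix optimization problem and remark that it is difficult to solve. They also answer range queries on Manhattan grids with squared error $O((2/\epsilon^2)^D/N)$ per normalized query, for small $\epsilon$. Our grid scheme uses the geometric mechanism, known to be optimal for a single count [27].

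**Several attributes:** Per-attribute privacy [12] is the case of the Hamming distance. Amorino and Gloter [13] prove minimax rates when the components must be privatized separately. Our model allows joint privatization, and the last step of Algorithm 1 uses it. We know of no earlier determination of the exponential rate for the joint histogram in this model.

**Computational hardness:** Hardness results for synthetic data such as [26] concern running time much smaller than the domain. Theorem 4 allows time polynomial in the whole domain. The spread constant was introduced to study concentration on product spaces [17]. Naor [23] raised the question of approximating it, and exact computation is NP-hard for weighted stars [24].

Multiplying norm inequalities across a product is standard in the study of hypercontractivity, and tensor powers amplify hardness in [25]. Lemma 3 rests on Khot's PCP [18]. Lemma 4 adapts the reduction of Raghavendra, Steurer and Tulsiani [20], which Manurangsi [28] also adapted to bicliques. We add a slowly changing height to each coordinate.

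## VII. Conclusion

In the dense regime, the optimal error of a geo-indistinguishable histogram on a Manhattan product is determined by its attributes, up to polylogarithmic factors. This gives optimal exponential rates for multi dimensional data. Under assumption (A), it also shows that no efficient method is close to optimal on every domain.

Several questions remain open here. Theorem 2 leaves a logarithmic gap and does not determine the error outside the dense regime. The product theorem does not cover attributes combined by Euclidean distance. The hardness results are conditional and do not apply to planar maps.

## References

[1] S. Wang, L. Huang, P. Wang, Y. Shen, H. Xu, and W. Yang, "Privacy preserving big histogram aggregation for spatial crowdsensing," in *IPCCC*, 2015.

[2] M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis, and C. Palamidessi, "Geo-indistinguishability: Differential privacy for location-based systems," in *CCS*, 2013.

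[3] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi, "Broadening the scope of differential privacy using metrics," in *PETS*, 2013.

[4] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy and statistical minimax rates," in *FOCS*, 2013.

[5] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *CCS*, 2014.

[6] S. Wang et al., "Mutual information optimally local private discrete distribution estimation," arXiv:1607.08025.

[7] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, 2018.

[8] V. Feldman and K. Talwar, "Lossless compression of efficient private local randomizers," in *ICML*, 2021.

[9] N. E. Bordenabe, K. Chatzikokolakis, and C. Palamidessi, "Optimal geo-indistinguishable mechanisms for location privacy," in *CCS*, 2014.

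[10] Z. Xiang, B. Ding, X. He, and J. Zhou, "Linear and range counting under metric-based local differential privacy," arXiv:1909.11778.

[11] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and A. Pazii, "Metric-based local differential privacy for statistical applications," arXiv:1805.01456.

[12] B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke, "Algorithms with more granular differential privacy guarantees," in *ITCS*, 2023.

[13] C. Amorino and A. Gloter, "Minimax rate for multivariate data under componentwise local differential privacy constraints," arXiv:2305.10416.

[14] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," in *STOC*, 2015.

[15] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

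[17] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geom. Funct. Anal.*, 1998.

[18] S. Khot, "Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique," *SIAM J. Comput.*, 2006.

[19] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," in *STOC*, 2010.

[20] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions between expansion problems," in *CCC*, 2012.

[21] I. Dinur, E. Mossel, and O. Regev, "Conditional hardness for approximate coloring," *SIAM J. Comput.*, 2009; arXiv:cs/0504062.

[22] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[23] A. Naor, "Comparison of metric spectral gaps," arXiv:1308.2851.

[24] M. Farhadi, A. Louis, M. Singh, and P. Tetali, "$\lambda_\infty$ & maximum variance embedding: Measuring and optimizing connectivity of a graph metric," arXiv:2003.05582.

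[25] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *STOC*, 2012.

[26] J. Ullman and S. Vadhan, "PCPs and the hardness of generating private synthetic data," in *TCC*, 2011.

[27] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," in *STOC*, 2009.

[28] P. Manurangsi, "Inapproximability of maximum edge biclique, maximum balanced biclique and minimum k-cut from the small set expansion hypothesis," in *ICALP*, 2017.

## Appendix

Auxiliary notation is local to each part.

### A. The proof of the error bounds in Theorem 2

The main inequality follows from (a), (b) and Lemma 1.

**Part (a).** Fix the participant's value $z$. A triple has probability $\pi_j\Pr[\xi]h(z)/(2K)$, and $h(z)$ depends on $\xi$ only through $\xi(z)$. Pairwise independence gives $\mathbb E\hat e(x)=0$ for $x\ne z$.

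For each $y$, exactly one level $j$ has $t<g_y(z)\le et$. At that level $\mathbb E_\xi[(1-2\xi(z))h(z)]=t(1-e^{-r(z)})/2$. Hence

$$\mathbb E\hat e(z)=r(z)\sum_yg_y(z)b_y(z)=1.$$

Since $r\le1$, the nonzero entries of (3) have absolute value at most $8eKb_y(x)/\pi_j$. For fixed $y$, different levels have disjoint supports. Using $\|b_y\|\le1$ and $h\le\min\{g_y,t\}$,

$$\mathbb E\|\hat e\|^2\le32e^2K\sum_y\sup_j\frac{\min\{g_y(z),\,e^{-j}\max g_y\}}{\pi_j}.$$

We have $1/\pi_j\le2Je^{(j-1)/J}$. The fraction is thus at most $2eJg_y(z)$ when $j-1\le J$. Otherwise it is at most $2Je^{-J}\max g_y\le2J\max g_y/k$.

As $\sum_yg_y(z)\le K$ and $\sum_y\max g_y\le kK$,

$$\mathbb E\|\hat e\|^2\le32e^2(2e+2)JK^2\le1800JK^2.$$

Averaging $N$ independent reports proves (a), for both fixed and random data.

**Part (b).** Put $a_x=m(x)/\rho(x)$, so that $\sum_xa_x=v$. In sums over $x$ below, omit the points with $a_x=0$. Let $\bar\mu$ be the average of $\mu$ and the uniform distribution.

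If $\rho(x)<1$, let $\nu_x$ be the point mass at a nearest neighbor of $x$. Otherwise let $\nu_x=\bar\mu$. The vector $u_x=e_x-\nu_x$ has sum zero, and $u_x(x)\ge1/4$.

Let $g\in\mathcal C$. In the first case $|\langle u_x,g\rangle|\le2\rho(x)g(x)$. In the second, $\langle u_x,g\rangle^2\le g(x)^2+\langle\bar\mu,g\rangle^2$. Taking $g=1$ in (2) shows that $\|m\|\le1$. Therefore

$$\sum_xa_x^2\langle u_x,g\rangle^2\le4\|mg\|^2+\langle\bar\mu,g\rangle^2\le17\langle\bar\mu,g\rangle^2.\tag{9}$$

Put $h_x=a_x/(4v)$. For $|\theta_x|\le h_x$, define the distribution

$$p_\theta=\tfrac12\bar\mu+\sum_x\big[(h_x+\theta_x)e_x+(h_x-\theta_x)\nu_x\big]\ \ge\ \tfrac12\bar\mu .$$

Draw the $\theta_x$ independently with densities $h_x^{-1}\cos^2(\pi\theta_x/2h_x)$, whose Fisher information is $\pi^2/h_x^2$. This explicit prior is unchanged when $m$ is scaled, which proves the statement about flat certificates.

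By (1), a transcript has probability $\prod_i\langle p_\theta,g_{i,\tau}\rangle$. Its score for $\theta_x$ is

$$\sum_i\frac{\langle u_x,g_{i,\tau}\rangle}{\langle p_\theta,g_{i,\tau}\rangle}.$$

The terms are bounded, because $p_\theta\ge1/(4k)$. They are also orthogonal. Indeed, for $i\ne i'$ the expected product of terms $i$ and $i'$ is

$$\sum_{s_1,\dots,s_N}u_x(s_i)u_x(s_{i'})\prod_{l\ne i,i'}p_\theta(s_l)\sum_\tau\Pr[\tau\mid s_1,\dots,s_N]=0 .$$

Let $I_x$ be the Fisher information for $\theta_x$, averaged over the prior. Then (9) gives $\sum_xa_x^2I_x\le68N$.

The van Trees inequality [16] bounds the mean squared error for a scalar parameter from below by the reciprocal of the average Fisher information plus the prior's information. Given the other parameters, $p_\theta(x)$ is affine in $\theta_x$ with slope at least $1/4$. Apply the inequality conditionally, then use Jensen's inequality and Cauchy–Schwarz:

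$$\mathbb E\|\hat p-p_\theta\|^2\ge\sum_x\frac1{16(I_x+\pi^2/h_x^2)}\ge\frac{v^2}{16(68N+16\pi^2kv^2)}\ge\frac1{4000}\min\Big\{\frac{v^2}N,\frac1k\Big\}.\qquad∎$$

### B. The proof of Lemma 3

We use the following consequence of Khot's quasi-random PCP [18].

> For every $\alpha>0$ there are an integer $q$, constants $0<s<c\le1$, and a randomized reduction running in time $2^{O(n^\alpha)}$ with these properties. It maps a SAT formula of size $n$ to a set $V$ and a list $E$ of $q$-tuples from $V$. Each coordinate of a random tuple is uniform on $V$. If the formula is satisfiable, some half of $V$ contains at least a fraction $c$ of the tuples. Otherwise every half contains at most a fraction $s$.

In [18], $c=(1-O(1/q))2^{1-q}$ and $s=2^{-q}+2^{-20q}$.

**Construction.** Put $a=\lceil100q^2/(c-s)\rceil$, $\beta=a^{-2}$ and $b=a+s-1/2$. Regard each tuple $Q$ as a set. In $\mathbb R\times\mathbb R^V$, place $v\in V$ at $(0,e_v/2)$, and place $Q\in E$ at $(a+(1-|Q|)/2,\ \mathbf 1_Q/2)$. For distinct vertices and distinct sets, the Manhattan distances satisfy

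$$d(v,v')=1,\qquad d(Q,v)=a+\mathbf 1[v\notin Q],\qquad1\le d(Q,Q')\le q.$$

Take $|V|$ copies of each tuple and $(a^2-1)|E|$ copies of each vertex. For now, copies are at distance zero. The tuples form a fraction $\beta$ of the points. For a Lipschitz function $f$ with means $\bar f_V$ and $\bar f_E$ on the two parts,

$$\frac{\operatorname{Var}f}{1-\beta}=\operatorname{Var}_Vf+\frac\beta{1-\beta}\operatorname{Var}_Ef+\beta(\bar f_E-\bar f_V)^2.\tag{10}$$

**Satisfiable case.** Let $T$ be the promised half. The function $f(v)=\mathbf 1_T(v)$, $f(Q)=a+\mathbf 1[Q\subseteq T]$ is 1-Lipschitz. Since $2b\ge a$, the value of (10) is at least

$$\tfrac14+\beta(b+c-s)^2\ge\tfrac14+\beta b^2+100\beta q^2.$$

**Unsatisfiable case.** Let $f$ be 1-Lipschitz. After a change of sign and a shift, $\bar f_E\ge\bar f_V$ and $0\le f\le1$ on $V$. Put

$$\zeta=\tfrac14-\operatorname{Var}_Vf=(\bar f_V-\tfrac12)^2+\mathbb E_V[f(1-f)].$$

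Rounding $f$ to $\{0,1\}$ on $V$ changes it by at most $2\zeta$ on average. The resulting set has density within $2\zeta+\sqrt\zeta$ of $1/2$. So some half $T$ has $\mathbb E_V|f-\mathbf 1_T|\le4\zeta+\sqrt\zeta\le3\sqrt\zeta$. For every tuple,

$$f(Q)\le a+\min_{v\in Q}f(v)\le a+\mathbf 1[Q\subseteq T]+\sum_{v\in Q}|f(v)-\mathbf 1_T(v)|.$$

Averaging, and using $\bar f_V\ge1/2-\sqrt\zeta$, gives $0\le\bar f_E-\bar f_V\le b+4q\sqrt\zeta$.

We also have $\operatorname{Var}_Ef\le q^2/4$, $16\beta q^2\le1/2$ and $\beta b^2\le2$. Hence (10) is at most

$$\tfrac14+\beta b^2+\tfrac12\beta q^2+8\beta bq\sqrt\zeta-\tfrac12\zeta\ \le\ \tfrac14+\beta b^2+65\beta q^2.$$

The two cases are thus separated by a constant.

**Separating the copies.** Give each point its own extra coordinate, of size $\eta/2$. This adds $\eta$ to the distance between any two points. If $f$ is 1-Lipschitz for the new metric, then $x\mapsto\min_y(f(y)+d(x,y))$ is 1-Lipschitz for the old one and differs from $f$ by at most $\eta$. So $\sigma$ does not decrease, and it increases by at most $\eta$. A small rational constant $\eta$ preserves the gap, and all nonzero distances lie in $[\eta,a+1+\eta]$. ∎

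### C. The proof of Lemma 4

In this part, norms and inner products are taken under uniform probability measures.

For $F:[q]^R\to[0,1]$, let $I_i^{\le\ell}(F)$ be the sum of $\|F^{=U}\|^2$ over the sets $U\ni i$ of size at most $\ell$. Here $F=\sum_UF^{=U}$ is the orthogonal (Efron–Stein) decomposition. These influences lie in $[0,1]$, are convex in $F$, and sum to at most $\ell$. We use the following consequence of [21, Theorem 3.1].

> Let $T$ be a symmetric Markov operator on $[q]$ whose nontrivial eigenvalues have absolute value less than 1, and let $\xi>0$. There are $\Gamma,\tau>0$ and $\ell\ge1$, independent of $R$, with this property. If $F,F':[q]^R\to[0,1]$ have means at least $\xi/2$, and $I_i^{\le\ell}(F)<\tau$ for all $i$, then $\langle F,T^{\otimes R}F'\rangle\ge\Gamma$.

**Parameters.** Put $\xi=L^{-2}$, and choose $q$ so that $\beta=L/q\le\xi^2/32$. The *height* of $j\in[q]$ is $h(j)=\max\{0,j-q+L\}$. Let $T$ move to each neighbor on the path $[q]$ with probability $1/4$, and otherwise stay put.

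Take $\Gamma,\tau,\ell$ from the quoted theorem, and put $M=\lceil6/\Gamma\rceil$. Choose $\nu>0$, and then $0<\eta\le\nu$, so that

$$L(2M)^L\cdot16\nu/\beta\le1/160,\qquad12\eta\ell^2/(\beta\nu^2)\le\tau^2/4.\tag{11}$$

Let $G$ be the random walk operator of the input graph, with vertex set $V$. We may assume that $\omega|V|$ is an integer and at least 2. Let $G_\nu$ jump to a uniform vertex with probability $\nu$, and otherwise follow $G$. Put $R=\lceil1/(\beta\omega)\rceil$, so that $1\le R\omega\le2/\beta$.

**Construction.** The point set is $W=V^R\times[q]^R$, which has polynomial size. The *profile* of $(B,z)\in W$ is the multiset of pairs $(B_i,z_i)$ with $h(z_i)>0$. Draw $M|W|$ independent edges, each as follows.

1. Draw $A\in V^R$ uniformly, and then $B,B'$ independently from $G_\nu^{\otimes R}(A)$.
2. Draw $z\in[q]^R$ uniformly, and then $z'$ from $T^{\otimes R}(z)$.
3. Join a uniform point with the profile of $(B,z)$ to an independent uniform point with the profile of $(B',z')$.

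Each end of an edge is uniform on $W$. The metric is the graph distance truncated at $L$.

**YES case.** Let $U\subseteq V$ have density $\omega$ and expansion at most $\eta$. Define $f(B,z)=\max\{h(z_i):B_i\in U\}$, with an empty maximum equal to zero. This depends only on the profile, and

$$\Pr[f=0]=(1-\beta\omega)^R\ge\tfrac18,\qquad\Pr[f>L/2]=1-(1-\beta\omega/2)^R\ge\tfrac13.$$

Call an edge *bad* if $f$ changes by more than 1 along it. Each height changes by at most 1, so a bad edge requires $\mathbf 1_U(B_i)\ne\mathbf 1_U(B_i')$ for some $i$. This has probability at most $4R\omega(\eta+\nu)\le16\nu/\beta$.

Call a point *spoiled* if it starts a path of at most $L$ edges whose last edge is bad. There are at most $(2M|W|)^j$ ways to choose, order and orient $j$ distinct sampled edges. Reveal them from last to first. They form such a path with probability at most $(16\nu/\beta)|W|^{1-j}$. By (11) and Markov's inequality, with probability at least $0.9$ at most $|W|/16$ points are spoiled.

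In that event the set $X$ of unspoiled zeros of $f$ has density at least $1/16$. Every point with $f>L/2$ is at distance at least $L/2$ from $X$. So the 1-Lipschitz function $d(\cdot,X)$ has variance at least $\frac1{16}\cdot\frac13\cdot\frac{L^2}4=L^2/192$.

**NO case.** We first show that functions $\varphi,\varphi':V\to[0,1]$ with means at most $\omega$ satisfy

$$\langle\varphi,G\varphi'\rangle\le6\eta\omega.\tag{12}$$

Every set $U$ of density at most $\omega$ has $\langle\mathbf 1_U,G\mathbf 1_U\rangle\le\eta\omega$. In a set of density between $\omega$ and $2\omega$, a random subset of density $\omega$ retains each pair with probability at least $1/6$. So such sets satisfy the same bound with $6\eta\omega$. Taking a union proves (12) for indicators, and convex combinations give the general case.

Fix $X,X'\subseteq W$ of density at least $\xi$. Let $F(B,z)$ be the fraction of points with the profile of $(B,z)$ that belong to $X$. Put $F_A(z)=\mathbb E_BF(B,z)$, where $B\sim G_\nu^{\otimes R}(A)$. Define $F'_A$ from $X'$ in the same way. An edge goes from $X$ to $X'$ with probability $\mathbb E_A\langle F_A,T^{\otimes R}F'_A\rangle$. We check the hypotheses of the quoted theorem for at least half of all $A$.

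*Means.* Let $\psi(B)=\mathbb E_zF(B,z)$, which has mean at least $\xi$. The function $F(\cdot,z)$ depends only on the coordinates with $h(z_i)>0$, and each coordinate has this property with probability $\beta$. For nonempty $U\subseteq[R]$, Cauchy–Schwarz gives

$$\|\psi^{=U}\|^2\le\beta\,\mathbb E_z\|F(\cdot,z)^{=U}\|^2 .$$

Thus $\operatorname{Var}\psi\le\beta$. The same bound holds for $\mathbb E_zF_A(z)=(G_\nu^{\otimes R}\psi)(A)$. By Chebyshev's inequality, this mean is below $\xi/2$ with probability at most $4\beta/\xi^2\le1/8$. The same applies to $F'_A$.

*Influences.* Write $I_i(B)=I_i^{\le\ell}(F(B,\cdot))$. Fix $i$ and all $A_j$ with $j\ne i$. Let $\varphi(v)$ be the expectation of $I_i(B)$ when $B_i=v$ and the other $B_j$ are drawn from $G_\nu(A_j)$. By convexity, $I_i^{\le\ell}(F_A)\le(G_\nu\varphi)(A_i)$.

To bound the mean of $\varphi$, take $B_i$ uniform. Condition on the set $U$ of other coordinates that made a uniform jump, and on the values outside $U\cup\{i\}$. The function $F$ is invariant under simultaneous permutations of $B$ and $z$, so all influences in $U\cup\{i\}$ have the same conditional expectation. Since $|U|$ is binomial with parameters $R-1$ and $\nu$,

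$$\mathbb E\varphi\le\mathbb E\frac\ell{|U|+1}\le\frac\ell{\nu R}\le\frac{\ell\omega}\nu .$$

Apply (12) to $(\nu/\ell)G\varphi$ and $(\nu/\ell)\varphi$. This gives $\|G_\nu\varphi\|^2\le\|G\varphi\|^2\le6\eta\omega\ell^2/\nu^2$. Summing over $i$ and using (11),

$$\mathbb E_A\sum_iI_i^{\le\ell}(F_A)^2\le\tau^2/4.$$

So some influence reaches $\tau$ with probability at most $1/4$.

*Conclusion.* An edge therefore goes from $X$ to $X'$ with probability at least $\Gamma/2$. The probability that no sampled edge does so is at most $e^{-3|W|}$. There are at most $4^{|W|}$ pairs of sets. So with probability at least $0.9$, any two sets of density at least $\xi$ are within distance 1.

Given a 1-Lipschitz function $f$, apply this to its $\lceil\xi|W|\rceil$ lowest points and its $\lceil\xi|W|\rceil$ highest points. All but a fraction $2\xi$ of the values of $f$ then lie in an interval $[t,t+1]$, where $t$ is a value of $f$. As the diameter is at most $L$,

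$$\operatorname{Var}f\le\mathbb E(f-t)^2\le1+2\xi L^2=3.\qquad∎$$
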